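\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A characterization of the frailty copula models in which all $k$-out-of-$n$ systems with heterogeneous components are ordered by hazard rate or reversed hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Consider $k$-out-of-$n$ systems whose component lifetimes are joined by an Archimedean copula, generated by the Laplace transform $\psi$ of a nondegenerate frailty $V$. The marginals belong to an arbitrary smooth, stochastically increasing one-parameter family with full range, such as a location, scale or exponentiated family. We determine all such models in which larger parameters, or more balanced ones, improve every $k$-out-of-$n$ system of every size in the hazard rate or the reversed hazard rate order. For the hazard rate order, larger parameters do so if and only if $\log V$ has an increasing failure rate and the marginals have the form $F_\theta(x)=\psi(g(\theta)\tau(x))$. Majorization orders the systems if and only if, in addition, $g$ is concave. For the reversed hazard rate order there is no such model, so this property forces independence. Unless $V$ has an atom at the lower end of its support, monotonicity in the reversed hazard rate order already fails for some $2$-out-of-$n$ system. The exception is real: the order holds for all $2$-out-of-$n$ systems with baseline $x/(1+x)$ under Ali--Mikhail--Haq copulas with parameter in $[0,1/4]$.
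\\[2mm]
\noindent{\bf Keywords:} Order statistics; $k$-out-of-$n$ systems; hazard rate order; reversed hazard rate order; majorization; Archimedean copula; frailty.
\\[2mm]
{\bf Mathematics Subject Classification:} 60E15; 62H05; 90B25.

\section{Introduction}
The usual stochastic order compares two systems when they are new. The hazard rate order says that the comparison remains true between systems that have survived to any given age. The reversed hazard rate order says that it remains true between systems known to have failed by a given time. These two rate orders are therefore the ones needed for decisions about equipment in service, and they are much harder to establish.

A $k$-out-of-$n$ system with component lifetimes $X_1,\ldots,X_n$ fails at the order statistic $X_{n-k+1:n}$. Its components are often of unequal quality, and they are often dependent because they share an environment. One would like to know whether better components, or more evenly matched ones, then give a better system in a rate order.

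For independent components with proportional hazard rates, \citet{PP} showed that majorization of the parameters implies the usual stochastic order of each order statistic. \citet{DKR} obtained the reversed hazard rate order for parallel systems, and \citet{DL} obtained it for all order statistics, with rational parameters. For Archimedean copulas, the usual stochastic order has been studied by \citet{LF} and \citet{MKI}, and more recently by \citet{AHO} and \citet{Tor}. The rate order results for dependent heterogeneous components that we know of are mainly of two kinds. Some concern series and parallel systems \citep{LL,PKP}. Others are criteria on the distortion function of a given system, which must be checked system by system \citep{NASS,HF}.

Our starting point is the work of \citet{DK} on $2$-out-of-$n$ systems in the exponentiated location-scale model
\begin{equation}\label{els}
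F(x)=\left[F_b\left(\frac{x-\lambda}{\theta}\right)\right]^{\alpha},\qquad x>\lambda,\quad \theta,\alpha>0 .
\end{equation}
They give conditions on the baseline $F_b$ for the reversed hazard rate order when the components are independent. Under an Archimedean copula they treat only the usual stochastic order. This raises the question of which generators and baselines allow a rate order under dependence.

We answer this question for the class of all $k$-out-of-$n$ systems, and for every regular family of marginals in the sense of Definition \ref{def-reg}. As $n$ is arbitrary, the generator $\psi$ is the Laplace transform of a frailty $V$. Suppose that $V$ is nondegenerate. Theorem \ref{th-main} shows that increasing the parameters increases every order statistic in the hazard rate order if and only if
\[
\log V \text{ has an increasing failure rate}\quad\text{and}\quad F_\theta(x)=\psi\big(g(\theta)\tau(x)\big)
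\]
for some functions $g$ and $\tau$. Thus the copula determines the marginal family, up to changes of time and parameter. The same theorem shows that the corresponding property of the reversed hazard rate order never holds. Theorem \ref{th-maj} gives the classification for majorization. For instance, when the shape parameters in (\ref{els}) vary, the only dependent frailty copulas with the hazard rate property are the Gumbel copulas with parameter at least $2$. We also consider $2$-out-of-$n$ systems alone. For these, the negative result persists whenever $V$ has no atom at the lower end of its support, and we give a dependent model with such an atom in which the reversed hazard rate order holds for all $n$.

Section 2 collects definitions and known facts. Section 3 contains the results: Subsection 3.1 treats independent lifetimes, Subsection 3.2 gives the characterization, and Subsection 3.3 deals with the second-largest order statistic. Section 4 concludes. The words increasing and decreasing are meant in the weak sense, and inequalities between vectors are coordinatewise.

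\section{Background}
\subsection{Stochastic orderings}
Let $F_X$ and $\bar F_X=1-F_X$ denote the distribution and survival functions of a real random variable $X$.
\begin{definition}\label{def-ord}
We say that $X$ is smaller than $Y$ in the
\begin{itemize}
\item usual stochastic order ($X\le_{st}Y$) if $\bar F_X\le \bar F_Y$;
\item hazard rate order ($X\le_{hr}Y$) if $\bar F_X(y)\bar F_Y(x)\le \bar F_X(x)\bar F_Y(y)$ for all $x\le y$;
\item reversed hazard rate order ($X\le_{rh}Y$) if $F_X(y)F_Y(x)\le F_X(x)F_Y(y)$ for all $x\le y$.
\end{itemize}
\end{definition}
Both rate orders imply the usual stochastic order, and $X\le_{hr}Y$ is equivalent to $-Y\le_{rh}-X$. If $X\le_{rh}Y$, the reversed hazard rates satisfy $F_X'/F_X\le F_Y'/F_Y$ wherever both are defined. A random variable has an increasing failure rate (IFR) if its survival function is log-concave. A log-concave density is sufficient for this.
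\begin{lemma}[{\citealp[Lemma 1.B.3]{SS}}]\label{lem-ifr}
If $X\le_{hr}Y$ and $W$ is IFR and independent of $X$ and $Y$, then $X+W\le_{hr}Y+W$.
\end{lemma}

\subsection{Majorization and related orders}
Let $x_{1:n}\le\cdots\le x_{n:n}$ be the ordered coordinates of $\bm x$, and write $g(\bm x)=(g(x_1),\ldots,g(x_n))$.
\begin{definition}
The vector $\bm x$ weakly supermajorizes $\bm y$ ($\bm x\succeq^w\bm y$) if $\sum_{i=1}^jx_{i:n}\le\sum_{i=1}^jy_{i:n}$ for $j=1,\ldots,n$. If equality also holds for $j=n$, then $\bm x$ majorizes $\bm y$ ($\bm x\succeq^m\bm y$).
\end{definition}
Note that $\bm x\le\bm y$ implies $\bm x\succeq^w\bm y$.
\begin{lemma}[{\citealp[3.A.4, 3.A.8 and 5.A.2]{MOA}}]\label{lem-schur}
Let $\bm x\succeq^w\bm y$.
\begin{itemize}
\item[(i)] Let $\Phi$ be symmetric, increasing and continuously differentiable on $(0,\infty)^n$, with $\partial_1\Phi(\bm z)\le\partial_2\Phi(\bm z)$ whenever $z_1>z_2$. If $\bm x,\bm y\in(0,\infty)^n$, then $\Phi(\bm x)\le\Phi(\bm y)$.
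\item[(ii)] If $g$ is increasing and concave, then $g(\bm x)\succeq^w g(\bm y)$.
\end{itemize}
\end{lemma}

\subsection{Copula and marginals}
The Archimedean copula with generator $\psi$ is $\psi(\phi(u_1)+\cdots+\phi(u_n))$, where $\phi=\psi^{-1}$. A generator gives a copula in every dimension if and only if
\[
\psi(t)=\EE e^{-tV}
\]
for a random variable $V>0$, called the frailty \citep{Kim,MO}. We assume this throughout. The copula is the independence copula exactly when $V$ is degenerate.

Let $v_0\ge0$ be the lower end of the support of $V$, and put $\rho=-\psi'/\psi$. Then $\rho(t)$ is the mean of $V$ under its law tilted by $e^{-tV}$, and $\rho(t)\to v_0$ as $t\to\infty$. If $\tilde V$ is an independent copy of $V$, then
\begin{equation}\label{var}
-\rho'(t)=\frac{\EE\big[(V-\tilde V)^2e^{-t(V+\tilde V)}\big]}{2\psi(t)^2}.
\end{equation}
Hence $\rho$ is strictly decreasing when $V$ is nondegenerate.

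\begin{definition}\label{def-reg}
Let $\Theta$ be $(0,\infty)$ or $\mathbb R$. A family $\{F_\theta:\theta\in\Theta\}$ of distributions on an open interval $I$ is called regular if
\begin{itemize}
\item[(i)] $F_\theta(x)$ is continuous in $(x,\theta)$ and decreasing in $\theta$;
\item[(ii)] on the set where $0<F_\theta(x)<1$, it is strictly decreasing in $\theta$, and $\partial F_\theta(x)/\partial x$ exists, is positive and is continuous in $(x,\theta)$;
\item[(iii)] for each $x\in I$, the map $\theta\mapsto F_\theta(x)$ takes every value in $(0,1)$.
\end{itemize}
\end{definition}
The support of $F_\theta$ may depend on $\theta$. In (\ref{els}) we always assume that $F_b$ is a continuous distribution on $(0,\infty)$ with a positive continuous density on $\{0<F_b<1\}$. Varying any one of $\lambda$, $\theta$, $\alpha$ then gives a regular family. For locations we take $\Theta=\mathbb R$. This loses nothing, because finitely many locations can be made positive by a common shift.

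We write $\bm X\sim(\bm\theta;F,\psi)$ if $X_i\sim F_{\theta_i}$ and $\bm X$ has the Archimedean copula with generator $\psi$. Put
\[
t_\theta(x)=\phi(F_\theta(x)).
\]
We may then take $X_1,\ldots,X_n$ to be conditionally independent given $V$, with
\begin{equation}\label{cond}
\PP(X_i\le x\mid V)=\exp\{-Vt_{\theta_i}(x)\}.
\end{equation}

\section{Comparison results}
\subsection{Independent lifetimes}
We need one result for independent components. For majorization of rational parameters it is due to \citet{DL}. We include a short proof of the form used below. Let $Z_1,\ldots,Z_n$ be independent exponential variables with rates $c_1,\ldots,c_n$, and put $U_m(s;\bm c)=\PP(Z_{m:n}\le s)$.

\begin{theorem}\label{th-ind}
If $\bm c\succeq^w\bm d$, then $U_m(s;\bm d)/U_m(s;\bm c)$ is decreasing in $s>0$, for $m=1,\ldots,n$.
\end{theorem}
\begin{proof}
Write $U=U_m$, $\partial_i=\partial/\partial c_i$ and $q_i=e^{-c_is}$. We apply Lemma \ref{lem-schur}(i) to $\Phi=-\partial\log U/\partial s$. It suffices to show that $\partial_2U/U$ is decreasing in $s$, and that $(\partial_2-\partial_1)U/U$ is decreasing in $s$ when $c_1>c_2$. (For $n=1$ only the first statement is needed, with the obvious change of index.)

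For a given subset of the variables, let $\pi_j$ be the probability that exactly $j$ of them are at most $s$. If $\pi_j>0$, then $\pi_{j+1}/(s\pi_j)=e_{j+1}(\bm y)/e_j(\bm y)$, where $e_j$ is the elementary symmetric polynomial and $y_i=(e^{c_is}-1)/s$. Each $y_i$ increases with $s$, and $e_{j+1}/e_j$ is increasing in each argument by Newton's inequalities. Hence
\begin{equation}\label{newton}
\pi_{i}/(s^l\pi_j)\ \text{ is increasing in $s$ whenever } 0\le l\le i-j .
\end{equation}
Taking the subset of all variables other than $Z_2$, we get
\[
\frac{U}{\partial_2U}=\frac{e^{c_2s}-1}{s}+e^{c_2s}\sum_{i\ge m}\frac{\pi_i}{s\pi_{m-1}},
\]
which is increasing in $s$.

Next let $c_1>c_2$. If $m=1$, then $(\partial_2-\partial_1)U=0$. If $m\ge2$, take the subset $Z_3,\ldots,Z_n$. Then $(\partial_2-\partial_1)U=s(q_2-q_1)\pi_{m-2}$, and
\[
\frac{U}{(\partial_2-\partial_1)U}=\frac{(1-q_1)(1-q_2)}{s(q_2-q_1)}+\frac{1-q_1q_2}{q_2-q_1}\,\frac{\pi_{m-1}}{s\pi_{m-2}}+\frac{s}{q_2-q_1}\sum_{i\ge m}\frac{\pi_i}{s^2\pi_{m-2}} .
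\]
The reciprocals of the three factors containing $q_1$ and $q_2$ are
\[
\int_{c_2}^{c_1}\left(\frac{s}{2\sinh(cs/2)}\right)^2dc,\qquad
\frac{\sinh((c_1-c_2)s/2)}{\sinh((c_1+c_2)s/2)},\qquad \int_{c_2}^{c_1}e^{-cs}\,dc .
\]
All three decrease in $s$. Together with (\ref{newton}), this proves the theorem.
\end{proof}

\subsection{Dependent lifetimes}
From now on, $\{F_\theta\}$ is regular, $\bm X\sim(\bm\theta;F,\psi)$ and $\bm Y\sim(\bm\delta;F,\psi)$.
\begin{definition}
The model $(F,\psi)$ is hr-monotone if $\bm\theta\le\bm\delta$ implies $X_{k:n}\le_{hr}Y_{k:n}$ for all $n\ge1$ and $1\le k\le n$. It is rh-monotone if the same holds with $\le_{rh}$.
\end{definition}
Every model has the analogous property for $\le_{st}$. By Theorem \ref{th-ind}, independent exponential components with means $\theta_i$ form an rh-monotone model. The characterization uses the following conditions.
\begin{itemize}
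\item[(A1)] $\log V$ is IFR.
\item[(A2)] $F_\theta(x)=\psi(g(\theta)\tau(x))$ for all $x\in I$ and $\theta\in\Theta$, for some positive functions $g$ and $\tau$.
\end{itemize}
By regularity, $g$ and $\tau$ in (A2) are continuous, $g$ is strictly increasing and $\tau$ is strictly decreasing. We first prove sufficiency.

\begin{theorem}\label{th-suff}
Under (A1) and (A2), $g(\bm\theta)\succeq^w g(\bm\delta)$ implies $X_{k:n}\le_{hr}Y_{k:n}$ for $k=1,\ldots,n$.
\end{theorem}
\begin{proof}
Put $m=n-k+1$. Let $\bm Z$ and $\bm Z^*$ be vectors of independent exponential variables with rates $g(\bm\theta)$ and $g(\bm\delta)$, independent of $V$. The event $X_{k:n}>x$ means that at least $m$ components survive beyond $x$. So (\ref{cond}) gives, for $x\in I$,
\[
\bar F_{X_{k:n}}(x)=\EE\, U_m\big(V\tau(x);g(\bm\theta)\big)=\PP\big(\log V-\log Z_{m:n}>-\log\tau(x)\big).
\]
The same formula holds for $\bm Y$ and $\bm Z^*$. By Theorem \ref{th-ind}, $-\log Z_{m:n}\le_{hr}-\log Z^*_{m:n}$. By Lemma \ref{lem-ifr}, the order is preserved when $\log V$ is added to both sides. Since $-\log\tau$ is increasing, the result follows.
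\end{proof}

The converse requires some notation and three lemmas. Fix $x_0\in I$. For each $t>0$ there is exactly one $\theta$ with $t_\theta(x_0)=t$, and it is continuous and increasing in $t$. With this $\theta$, define
\[
\sigma(t)=-t_\theta'(x_0)\qquad\text{and}\qquad B(t)=\sigma(t)/t .
\]
These functions are positive and continuous on $(0,\infty)$. Our aim is to show that $B$ is constant.

We treat the two orders together by putting
\[
\begin{array}{lll}
\Lambda(v)=-\log\PP(V>v), & J=\{v>0:\PP(V>v)>0\} & \text{in the hr case},\\[1mm]
\Lambda(v)=\log\PP(V\le v), & J=(v_0,\infty) & \text{in the rh case}.
\end{array}
\]
In both cases $J$ is an open interval, on which $\Lambda$ is increasing and right-continuous. Let $J_0$ be the set of points of $J$ where $\Lambda$ has a finite derivative. It has full measure in $J$. Put $h(v)=v\Lambda'(v)$ for $v\in J_0$. Finally, for given weights $w_1,w_2>0$ and $\bm t\in(0,\infty)^2$, consider the weighted mean
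\[
\bar B(v,\bm t)=\frac{w_1t_1e^{-vt_1}B(t_1)+w_2t_2e^{-vt_2}B(t_2)}{w_1t_1e^{-vt_1}+w_2t_2e^{-vt_2}} .
\]

The first lemma comes from large systems with two types of components. The underlying conditional law of large numbers is familiar from large credit portfolios \citep{FM}.

\begin{lemma}\label{lem-large}
Suppose that the model is hr-monotone (rh-monotone).
\begin{itemize}
\item[(i)] Let $v,v^*\in J_0$, $\bm t\le\bm t^*$ and $\sum_jw_je^{-vt_j}=\sum_jw_je^{-v^*t_j^*}$. Then
\[
h(v)\bar B(v,\bm t)\ \ge\ (\le)\ h(v^*)\bar B(v^*,\bm t^*).
\]
\item[(ii)] If $V$ is nondegenerate, then $h>0$ on a set of positive measure. In the rh case, moreover, $h>0$ almost everywhere on some interval $(v_0,v_1)$ with $v_1>v_0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) At first assume only that $v,v^*\in J$. Normalize the weights so that $w_1+w_2=1$, and let $\kappa\in(0,1)$ be the common value of the two sums. Choose $\theta_j\le\delta_j$ with $t_{\theta_j}(x_0)=t_j$ and $t_{\delta_j}(x_0)=t_j^*$. For $x$ near $x_0$, define $\nu(x)$ and $\nu^*(x)$ by
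\[
\sum_jw_j\exp\{-\nu(x)t_{\theta_j}(x)\}=\kappa=\sum_jw_j\exp\{-\nu^*(x)t_{\delta_j}(x)\}.
\]
By the implicit function theorem, $\nu$ and $\nu^*$ have positive continuous derivatives, and
\[
\nu(x_0)=v,\quad \nu'(x_0)=v\bar B(v,\bm t),\qquad \nu^*(x_0)=v^*,\quad {\nu^*}'(x_0)=v^*\bar B(v^*,\bm t^*).
\]
Let $\bm X$ have $\lfloor nw_1\rfloor$ components with parameter $\theta_1$ and the rest with parameter $\theta_2$. Form $\bm Y$ in the same way from $\delta_1,\delta_2$, and take $k=\lceil n\kappa\rceil$. Given $V$, the proportion of the $X_i$ not exceeding $x$ converges in probability to $\sum_jw_j\exp\{-Vt_{\theta_j}(x)\}$. This limit is greater than $\kappa$ if $V<\nu(x)$ and smaller than $\kappa$ if $V>\nu(x)$. Therefore, apart from countably many $x$,
\[
F_{X_{k:n}}(x)\to\PP(V\le\nu(x))\quad\text{and}\quad F_{Y_{k:n}}(x)\to\PP(V\le\nu^*(x)).
\]
Pass to the limit in Definition \ref{def-ord}, and use right-continuity at the exceptional points. We find that, near $x_0$,
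\begin{equation}\label{limit}
\Lambda(\nu(x))-\Lambda(\nu^*(x))\ \text{ is increasing (decreasing) in }x .
\end{equation}
For $v,v^*\in J_0$, differentiation at $x_0$ gives (i).

(ii) For any $v^*<v$ in $J$ we may take
\begin{equation}\label{hom}
\bm t=(1/v,1/v)\quad\text{and}\quad\bm t^*=(1/v^*,1/v^*).
\end{equation}
In the hr case, (\ref{limit}) gives $|\Lambda(\nu^*(x))-\Lambda(v^*)|\le|\Lambda(\nu(x))-\Lambda(v)|$. Thus, for $v\in J_0$ and every $v^*<v$ in $J$,
\[
\limsup_{u\to v^*}\frac{|\Lambda(u)-\Lambda(v^*)|}{|u-v^*|}\le\frac{h(v)B(1/v)}{v^*B(1/v^*)} .
\]
The bound is continuous in $v^*$, and $J_0$ is dense in $J$. So the Dini derivatives of $\Lambda$ are bounded on compact subsets of $J$, and $\Lambda$ is locally Lipschitz. In the rh case the same argument applies with the roles of $v$ and $v^*$ exchanged.

If $\Lambda$ were constant on $J$, it would vanish there and $V$ would be degenerate. Hence $h>0$ on a set of positive measure. In the rh case, if $h(v_1)>0$, then (i) and (\ref{hom}) give $h>0$ on $J_0\cap(v_0,v_1)$.
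\end{proof}

We shall also remove components by sending their parameters to an end of $\Theta$. If $\bm X^+$ is obtained from $\bm X$ by appending a component with parameter $\eta$, then
\begin{equation}\label{pad}
|F_{X^+_{k:n+1}}(x)-F_{X_{k:n}}(x)|\le F_\eta(x),\qquad |F_{X^+_{k+1:n+1}}(x)-F_{X_{k:n}}(x)|\le 1-F_\eta(x).
\end{equation}
For $x\in I$, the first bound tends to zero as $\eta\to\infty$, and the second as $\eta\to\inf\Theta$.

The second lemma uses only $2$-out-of-$n$ systems, through the property
\begin{equation}\label{two}
\bm\theta\le\bm\delta\ \Rightarrow\ X_{n-1:n}\le_{rh}Y_{n-1:n},\qquad\text{for all } n\ge2 .
\end{equation}

\begin{lemma}\label{lem-small}
Let $V$ be nondegenerate and suppose that (\ref{two}) holds. Then
\begin{equation}\label{growth}
\sigma(s)\,[\rho(s+1)-\rho(s+2)]\le\sigma(2)\rho(2),\qquad s>0 .
\end{equation}
Further, $B(s)$ has a finite limit point $b\ge0$ as $s\downarrow0$ such that, for every $c\ge0$, the functions
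\[
A_c(t)=\rho(t+c)[\sigma(t)+bc]\qquad\text{and}\qquad S(t)=\sigma(t)\psi''(t)+b\psi'(t)
\]
are increasing in $t>0$.
\end{lemma}
\begin{proof}
By (\ref{pad}), the implication in (\ref{two}) also holds for the maxima. Writing $t_i=t_{\theta_i}(x_0)$, the reversed hazard rate of $X_{n:n}$ at $x_0$ is $\rho(\sum_i t_i)\sum_i\sigma(t_i)$. Hence, for every $s>0$ and every integer $m\ge0$,
\begin{equation}\label{par}
\rho(t+ms)[\sigma(t)+m\sigma(s)]\ \text{ is increasing in }t .
\end{equation}
Comparing $t=1$ with $t=2$, we obtain $m\sigma(s)[\rho(ms+1)-\rho(ms+2)]\le\sigma(2)\rho(2)$. For $m=1$ this is (\ref{growth}). For $s=1/m$ it shows that $B(1/m)$ is bounded, because $\rho(2)>\rho(3)$. Choose $s_j\downarrow0$ with $B(s_j)\to b<\infty$. Taking $s=s_j$ and $m=\lfloor c/s_j\rfloor$ in (\ref{par}) and letting $j\to\infty$, we see that $A_c$ is increasing.

Now take $n=2$ and $(t_1,t_2)=(s,t)$. Then $F_{X_{1:2}}(x_0)=L:=\psi(s)+\psi(t)-\psi(s+t)$. The reversed hazard rate $\tilde r$ of $X_{1:2}$ at $x_0$ satisfies
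\[
\frac{\tilde r-\sigma(s)\rho(s)}{s}=\frac1L\left\{B(s)\psi'(s+t)+\sigma(t)\frac{\psi'(s+t)-\psi'(t)}{s}-B(s)\,s\rho(s)\,\frac{\psi(t)-\psi(s+t)}{s}\right\}.
\]
By (\ref{two}), the left side is increasing in $t$. Let $s=s_j\to0$. Then $L\to1$, and $s\rho(s)\to0$ since $s|\psi'(s)|\le1-\psi(s)$. So the right side tends to $S(t)$, which is therefore increasing.
\end{proof}

The third lemma is the main step. We mix ordinary components with a very large number of very reliable ones. The proportions are chosen so that the ordinary type governs the failure rate of one system, while the reliable type governs that of the other. This can be arranged in both directions, which forces $B$ to agree on the two types.

\begin{lemma}\label{lem-key}
Let $V$ be nondegenerate. If the model is hr-monotone or rh-monotone, then $B$ is constant on $(0,\infty)$.
\end{lemma}
\begin{proof}
We start with a growth bound in the rh case. Let $\varepsilon>0$. By Lemma \ref{lem-large}(ii), the law of $V$ has a nonzero absolutely continuous part in $(v_0,v_0+\varepsilon)$. Since $\psi(t)\le e^{-v_0t}$, formula (\ref{var}) gives $-\rho'(t)\ge c_\varepsilon e^{-2\varepsilon t}$ with $c_\varepsilon>0$. By (\ref{growth}),
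\begin{equation}\label{subexp}
B(t)=O(e^{2\varepsilon t})\quad\text{as }t\to\infty,\ \text{ for every }\varepsilon>0\qquad\text{(rh case)}.
\end{equation}

Now consider either case, and fix $K>1$. By Lemma \ref{lem-large}(ii), one of the sets $\{K^j\le h<K^{j+1}\}$, $j\in\mathbb Z$, contains two points $v^*<v$. Put $a=v/v^*>1$. Fix $y>0$, and for large $s$ define
\[
\bm p=(y+s^{-1/2},\,s),\qquad \bm q=(y,\,as),\qquad w_1=1,\qquad w_2=\frac{e^{-q_1}-e^{-p_1}}{e^{-p_2}-e^{-q_2}} .
\]
Then $\sum_jw_je^{-p_j}=\sum_jw_je^{-q_j}$. Also, $\bm p\le a\bm q$ and $\bm q\le a\bm p$ for large $s$. Hence Lemma \ref{lem-large}(i) applies to both of the pairs
\[
(\bm t,\bm t^*)=(\bm p/v,\ \bm q/v^*)\qquad\text{and}\qquad(\bm t,\bm t^*)=(\bm q/v,\ \bm p/v^*).
\]
Let $(u_1,u_2)=(v^*,v)$ in the hr case and $(u_1,u_2)=(v,v^*)$ in the rh case. In both cases we obtain
\begin{equation}\label{both}
\bar B(u_1,\bm q/u_1)\le K\bar B(u_2,\bm p/u_2)\qquad\text{and}\qquad \bar B(u_1,\bm p/u_1)\le K\bar B(u_2,\bm q/u_2).
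\end{equation}
Let $s\to\infty$, so that $w_2\sim s^{-1/2}e^{s-y}$. In the means $\bar B(u,\bm p/u)$ and $\bar B(u,\bm q/u)$, the ratios of the second weight to the first are, respectively,
\[
\frac{w_2p_2e^{-p_2}}{p_1e^{-p_1}}\sim\frac{\sqrt s}{y}\to\infty\qquad\text{and}\qquad
\omega_s:=\frac{w_2q_2e^{-q_2}}{q_1e^{-q_1}}\sim\frac{a\sqrt s}{y}\,e^{-(a-1)s}\to0 .
\]
Therefore (\ref{both}) gives
\begin{align}
(1-o(1))\,B(y/u_1)&\le K\,[B(s/u_2)+o(1)],\label{first}\\
(1-o(1))\,B(s/u_1)&\le K\,[B(y/u_2)+\omega_sB(as/u_2)].\label{second}
\end{align}
In the hr case $as/u_2=s/u_1$, so the last term of (\ref{second}) can be absorbed in the left side. In the rh case this term tends to zero by (\ref{subexp}). Since $y$ is arbitrary, (\ref{first}) and (\ref{second}) yield
\[
\sup B\le K\liminf_{t\to\infty}B(t)\qquad\text{and}\qquad\limsup_{t\to\infty}B(t)\le K\inf B .
\]
Thus $\sup B\le K^2\inf B$ for every $K>1$, and $B$ is constant.
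\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Let $\{F_\theta\}$ be a regular family and let the frailty $V$ be nondegenerate.
\begin{itemize}
\item[(i)] The model $(F,\psi)$ is hr-monotone if and only if (A1) and (A2) hold.
\item[(ii)] The model $(F,\psi)$ is not rh-monotone.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Sufficiency follows from Theorem \ref{th-suff}, because $g$ is increasing. Conversely, let the model be hr-monotone. By Lemma \ref{lem-key}, $B$ is constant. Lemma \ref{lem-large}(i), with the choice (\ref{hom}), then shows that $h$ is increasing on $J_0$. By the proof of Lemma \ref{lem-large}(ii), the function $z\mapsto\Lambda(e^z)$ is locally Lipschitz on $\log J$. Its derivative is $h(e^z)$ almost everywhere, so it is convex. This is (A1).

The point $x_0\in I$ was arbitrary. Hence there is a function $\ell$ on $I$ such that $(\log t_\theta)'(x)=\ell(x)$ whenever $0<F_\theta(x)<1$. It is continuous, since near any point it coincides with $(\log t_\theta)'$ for one fixed $\theta$. Let $\log\tau$ be a primitive of $\ell$ on $I$. On the interval $I_\theta=\{x:0<F_\theta(x)<1\}$ we then have $t_\theta=g(\theta)\tau$ for a constant $g(\theta)>0$. At the endpoints of $I_\theta$, the function $t_\theta$ tends to $0$ or $\infty$. So these endpoints do not lie in $I$. Thus $I_\theta=I$, which proves (A2).

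(ii) Suppose that the model is rh-monotone. By Lemma \ref{lem-key}, $\sigma(t)=bt$ with $b>0$. By Lemma \ref{lem-small}, $S(t)=b\,(t\psi'(t))'$ is increasing, so $t\psi'(t)$ is convex on $(0,\infty)$. Also $t\psi'(t)=-\EE[tVe^{-tV}]\to0$ as $t\to\infty$. A convex function that tends to zero at infinity is nonnegative. This contradicts $\psi'<0$.
\end{proof}

Since the likelihood ratio order implies the reversed hazard rate order, part (ii) excludes it as well. The next theorem shows that nothing is gained by comparing only parameter vectors with equal sums.

\begin{theorem}\label{th-maj}
Let $\{F_\theta\}$ be regular and let $V$ be nondegenerate. The following are equivalent:
\begin{itemize}
\item[(a)] $\bm\theta\succeq^m\bm\delta\Rightarrow X_{k:n}\le_{hr}Y_{k:n}$, for all $n$ and $k$;
\item[(b)] $\bm\theta\succeq^w\bm\delta\Rightarrow X_{k:n}\le_{hr}Y_{k:n}$, for all $n$ and $k$;
\item[(c)] (A1) holds, and (A2) holds with a concave function $g$.
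\end{itemize}
Statement (a) is always false if $\le_{hr}$ is replaced by $\le_{rh}$, $\ge_{rh}$ or $\ge_{hr}$.
\end{theorem}
\begin{proof}
Theorem \ref{th-suff} and Lemma \ref{lem-schur}(ii) show that (c) implies (b). Clearly (b) implies (a).

Let $\bm\theta\le\bm\delta$ and put $d=\sum_i(\delta_i-\theta_i)$. For all large $\eta$ we have $(\bm\theta,\eta+d)\succeq^m(\bm\delta,\eta)$. Letting $\eta\to\infty$ and using (\ref{pad}), we see that (a) makes the model hr-monotone. So (A1) and (A2) hold. The usual stochastic order for $k=n=2$ gives $g(\theta_1)+g(\theta_2)\le2g((\theta_1+\theta_2)/2)$. As $g$ is continuous, it is concave, and (c) follows.

With $\le_{rh}$ in (a), the same limit makes the model rh-monotone, contrary to Theorem \ref{th-main}(ii). With a reversed order, it gives $F_\delta\ge F_\theta$ for $\theta<\delta$, contrary to regularity.
\end{proof}

\begin{remark}
The necessity statements remain valid if the ordering is assumed only for the sample medians $X_{m+1:2m+1}$, that is, for majority systems, and only for infinitely many $m$. Indeed, by (\ref{pad}), every other order statistic is a limit of such medians.
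\end{remark}

For the exponentiated location-scale model the classification is explicit.

\begin{corollary}\label{cor-els}
Let $V$ be nondegenerate. In (\ref{els}), let one parameter vary and let the other two be fixed and common to all components. The model is never rh-monotone. Further:
\begin{itemize}
\item[(i)] If the location varies, the model is never hr-monotone.
\item[(ii)] If the scale varies, the model is hr-monotone if and only if (A1) holds and $[F_b(w)]^\alpha=\psi(cw^{-p})$, $w>0$, for some $c,p>0$. In that case, statement (b) of Theorem \ref{th-maj} holds if and only if $p\le1$.
\item[(iii)] If the shape varies, then, whatever the baseline, the model is hr-monotone if and only if the copula is the Gumbel copula with generator $\exp(-t^{1/p})$ for some $p\ge2$. In that case, shape vectors with $(\alpha_1^p,\ldots,\alpha_n^p)\succeq^w(\beta_1^p,\ldots,\beta_n^p)$ give $X_{k:n}\le_{hr}Y_{k:n}$ for every $k$.
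\end{itemize}
\end{corollary}
\begin{proof}
Under (A2) all members of the family have the same support. This proves (i).

In (ii), condition (A2) says that $H(w)=\phi([F_b(w)]^\alpha)$ satisfies $H(y/\theta)=g(\theta)\tau(\lambda+y)$ for all $y,\theta>0$. Then $H/H(1)$ is continuous and multiplicative. Hence $H(w)=cw^{-p}$, and $g(\theta)$ is proportional to $\theta^p$. Conversely, such an $H$ gives (A2). Now apply Theorems \ref{th-main} and \ref{th-maj}.

In (iii), the same argument shows that (A2) is equivalent to $\phi(e^{-y})=cy^p$. This is the Gumbel copula, with $g(\alpha)$ proportional to $\alpha^p$. The frailty is then a multiple of a positive stable variable of index $a=1/p<1$. For $a\le1/2$, the density of $\log V$ is log-concave by the theorem of \citet{Sim}, so (A1) holds. For $a>1/2$, we use the classical series for the stable density, as in Section 3 of that paper. With $\psi(t)=\exp(-t^a)$ it gives
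\[
\pi e^{az}\,\PP(\log V>z)=\Gamma(a)\sin(\pi a)-\tfrac12\Gamma(2a)\sin(2\pi a)\,e^{-az}+O(e^{-2az}),\qquad z\to\infty .
\]
Since $\sin(2\pi a)<0$, the function $az+\log\PP(\log V>z)$ approaches a finite limit strictly from above. A concave function cannot do so, and (A1) fails.
\end{proof}

In shared frailty models it is the survival copula that is Archimedean. The two orders then exchange roles.

\begin{corollary}\label{cor-surv}
Let $\{F_\theta\}$ be regular, let $V$ be nondegenerate, and let $\psi$ generate the survival copula of $\bm X$ and $\bm Y$. Then the model is not hr-monotone. It is rh-monotone if and only if (A1) holds and $\bar F_\theta(x)=\psi(g(\theta)\tau(x))$ on $I$ for some positive functions $g$ and $\tau$. In that case, $g(\bm\theta)\succeq^wg(\bm\delta)$ implies $Y_{k:n}\le_{rh}X_{k:n}$ for every $k$.
\end{corollary}
\begin{proof}
Apply Theorems \ref{th-suff} and \ref{th-main} to $-\bm X$ and $-\bm Y$. Their marginals form a regular family in the parameter $1/\theta$ if $\Theta=(0,\infty)$, and in $-\theta$ if $\Theta=\mathbb R$.
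\end{proof}

\begin{example}\label{ex-clayton}
The Clayton generator $\psi(t)=(1+t)^{-\alpha}$ has a gamma frailty. The density of $\log V$ is proportional to $\exp(\alpha z-e^z)$, so (A1) holds. Take the baseline $F_b(w)=w/(1+w)$ used by \citet{DK}, with the same shape $\alpha$. Then $[F_b(w)]^\alpha=\psi(1/w)$. Hence scale vectors with $\bm\theta\succeq^w\bm\delta$ give $X_{k:n}\le_{hr}Y_{k:n}$ for all $k$ and $n$.

In contrast, the frailties of the positively dependent Ali--Mikhail--Haq, Frank and Joe copulas are supported on all the positive integers, so they violate (A1). Under these copulas no regular family is hr-monotone or rh-monotone.
\end{example}

\begin{remark}
We have used one generator for both systems. A change of generator can destroy even the usual stochastic order. Take $n=3$ and identical marginals, with $\psi_1(t)=1/(1+t)$ for $\bm X$ and $\psi_2(t)=e^{-t}$ for $\bm Y$. Where the marginal distribution function equals $3/4$, we have $F_{X_{2:3}}=4/5<27/32=F_{Y_{2:3}}$. Here $\psi_2$ is log-concave and $\phi_2\circ\psi_1$ is sub-additive. Thus the two-generator statement in Theorem 3.8(i) of \citet{DK} needs further assumptions. We do not use it.
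\end{remark}

\subsection{The second-largest order statistic}
Theorem \ref{th-main}(ii) does not say which systems violate the reversed hazard rate order. The next theorem shows that, for a large class of copulas, a violation occurs among the $2$-out-of-$n$ systems. The class contains the Clayton and Gumbel copulas and all others with a continuous frailty.

\begin{theorem}\label{th-atom}
Let $\{F_\theta\}$ be regular and let $V$ be nondegenerate. If (\ref{two}) holds, then $\PP(V=v_0)>0$.
\end{theorem}
\begin{proof}
We have $\exp\{-\int_0^t(\rho(s)-v_0)\,ds\}=e^{v_0t}\psi(t)\to\PP(V=v_0)$ as $t\to\infty$. So it suffices to show that $\rho-v_0$ is integrable at infinity. We use Lemma \ref{lem-small} and distinguish two cases.

{\it Case 1: $S(t_0)>0$ for some $t_0$.} For $s\ge t_0$ we have $\sigma(s)\psi''(s)\ge S(s)\ge S(t_0)$. So (\ref{growth}) gives $\rho(s+1)-\rho(s+2)\le C\psi''(s)$ for a constant $C$. Sum this over $s,s+1,s+2,\ldots$. Since $\psi''$ is decreasing, we get $\rho(s+1)-v_0\le C|\psi'(s-1)|$ for large $s$. The right side is integrable.

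{\it Case 2: $S\le0$ everywhere.} Then $b>0$. Since $\psi''/|\psi'|=\rho\,[1+(1/\rho)']$, the inequality $S\le0$ reads
\begin{equation}\label{case2}
\rho\,\sigma\,[1+(1/\rho)']\le b .
\end{equation}
Hence $A_0=\rho\sigma$ increases to a limit $b\xi$ with $0<\xi\le1$, and $\limsup_{t\to\infty}(1/\rho)'(t)\le1/\xi-1$.

Suppose that $v_0=0$. For $c>0$ we have $A_c(t)\le A_0(t)+bc\rho(t+c)$, so $A_c(\infty)\le b\xi$. Also $A_c(0+)\ge bc\rho(c)$. Therefore $1/\rho(c)\ge c/\xi$ for all $c>0$, which contradicts the bound on $(1/\rho)'$.

Thus $v_0>0$. The function $\sigma=A_0/\rho$ is increasing, and it is bounded by $b/v_0$ because of (\ref{case2}). For $t\ge1$, the inequality $A_t(t)\le A_t(3t)$ gives
\[
bt\,[\rho(2t)-\rho(4t)]\le\rho(4t)[\sigma(3t)-\sigma(t)]\le\rho(4)[\sigma(4t)-\sigma(t)].
\]
The right side is summable over $t=1,2,4,8,\ldots$. Hence $\int_2^\infty t|\rho'(t)|\,dt<\infty$, and Tonelli's theorem gives $\int_2^\infty(\rho(t)-v_0)\,dt<\infty$.
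\end{proof}

The failure can be seen with three components, even when the sums of the parameters are equal.

\begin{counterexample}
In the Clayton model of Example \ref{ex-clayton}, take $\alpha=1$, $\lambda=0$, $\bm\theta=(1,3,28)$ and $\bm\delta=(2,2,28)$. Then $\bm\theta\succeq^m\bm\delta$, so $X_{2:3}\le_{hr}Y_{2:3}$. On the other hand,
\[
\frac{F_{X_{2:3}}(x)}{F_{Y_{2:3}}(x)}=\frac{\frac1{x+4}+\frac1{x+29}+\frac1{x+31}-\frac2{x+32}}{\frac1{x+4}+\frac2{x+30}-\frac2{x+32}} .
\]
This ratio is approximately $1.00033$ at $x=1$ and $1.00042$ at $x=6$. It is not decreasing, so $X_{2:3}\not\le_{rh}Y_{2:3}$.
\end{counterexample}

Finally, we show that the conclusion of Theorem \ref{th-atom} cannot be strengthened to independence. The Ali--Mikhail--Haq generator $\psi(t)=(1-\gamma)/(e^t-\gamma)$, $0\le\gamma<1$, has a geometric frailty with an atom at $v_0=1$. For $\gamma=0$ and ordinary majorization, the following result is Theorem 3.4 of \citet{DK} for the baseline of their Example 3.2.

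\begin{theorem}\label{th-amh}
In (\ref{els}), let $F_b(w)=w/(1+w)$, $\alpha=1$ and $\lambda$ be fixed, and let the scale vary. Let $\psi(t)=(1-\gamma)/(e^t-\gamma)$ with $0\le\gamma\le1/4$. Then, for every $n\ge2$,
\[
\bm\theta\succeq^w\bm\delta\ \Rightarrow\ X_{n-1:n}\le_{rh}Y_{n-1:n}.
\]
\end{theorem}
\begin{proof}
We may take $\lambda=0$. Put $a_i=(1-\gamma)\theta_i/x$ and $q_i=e^{-t_{\theta_i}(x)}=1/(1+a_i)$. Let $Q=\prod_iq_i$, $Q_l=Q/q_l$ and $\Psi(z)=(1-\gamma)z/(1-\gamma z)$. Since $Q_l-Q=a_lQ$,
\[
L:=F_{X_{n-1:n}}(x)=\sum_{l=1}^n\Psi(Q_l)-(n-1)\Psi(Q)=\Psi(Q)M,\qquad M=1+\sum_{l=1}^n\frac{a_l}{1-\gamma Q_l}.
\]
Write $\partial_i=\partial/\partial a_i$ and $D=\sum_ia_i\partial_i$. The reversed hazard rate of $X_{n-1:n}$ is $\Phi(\bm a)/x$, where $\Phi=-D\log L$. With $G_i=-\partial_i\log L$ we have $\partial_i\Phi=(1+D)G_i$. By Lemma \ref{lem-schur}(i), it suffices to prove that $(1+D)G_1\ge0$, and that $(1+D)(G_2-G_1)\ge0$ when $a_1>a_2$.

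Note that $D\log q_i=q_i-1$ and $D\log M\le1$. We need one more bound. Let $Q_T=\prod_{j\in T}q_j$ and $i\in T$, and put $u=\sum_{j\in T\setminus\{i\}}(1-q_j)$. Since $(Q_T/q_i)(1+u)\le e^{-u}(1+u)\le1$,
\begin{equation}\label{amh}
0\le D\log(1-\gamma Q_T)=\frac{\gamma Q_T(1+u-q_i)}{1-\gamma Q_T}\le\frac{\gamma q_i(1-Q_T)}{1-\gamma Q_T}\le\gamma q_i .
\end{equation}
The function $\chi(z)=z\Psi'(z)$ satisfies
\[
\chi(y)-\chi(z)=\frac{(1-\gamma)(y-z)(1-\gamma^2yz)}{(1-\gamma y)^2(1-\gamma z)^2}.
\]
Consequently,
\[
G_1=\frac{q_1}{L}\sum_{l\ne1}[\chi(Q_l)-\chi(Q)]=\sum_{l\ne1}H_l,\qquad H_l=\frac{q_1a_l(1-\gamma^2QQ_l)}{(1-\gamma Q)(1-\gamma Q_l)^2M}.
\]
Here $D\log(1-\gamma^2QQ_l)\ge0$. So (\ref{amh}) with $i=1$ gives $1+D\log H_l\ge(1-3\gamma)q_1\ge0$. Hence $(1+D)G_1\ge0$.

Now let $a_1>a_2$, so that $q_1<q_2$. The same formulas give $G_2-G_1=(a_1-a_2)q_2G_1+H$, where
\[
H=\frac{q_2[\chi(Q_1)-\chi(Q_2)]}{L}=\frac{(a_1-a_2)q_2(1-\gamma Q)(1-\gamma^2Q_1Q_2)}{(1-\gamma Q_1)^2(1-\gamma Q_2)^2M}.
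\]
Since $D\log[(a_1-a_2)q_2]=q_2>0$, the operator $1+D$ sends the first term to a nonnegative function. For the second term, (\ref{amh}) gives
\[
1+D\log H\ge q_2-2\gamma q_2-2\gamma q_1\ge(1-4\gamma)q_2\ge0 .
\]
This proves the theorem.
\end{proof}

\begin{remark}
Some bound on $\gamma$ is necessary. In this model, with $\lambda=0$ and $x_0=1$, we have $\sigma(t)=1-e^{-t}$, $b=1$ and $S(t)=(1-\gamma)(2\gamma-1)e^{-2t}+O(e^{-3t})$ as $t\to\infty$. For $\gamma>1/2$ the function $S$ is therefore not increasing, and the conclusion fails by Lemma \ref{lem-small}. We have not settled the range $1/4<\gamma\le1/2$.
\end{remark}

\section{Conclusion}
For frailty copulas and regular marginal families, we have determined when coordinatewise order or majorization of the parameters orders all $k$-out-of-$n$ systems in a rate order. Under dependence, one of the two rate orders is always lost. The other holds exactly when $\log V$ is IFR and the marginals are matched to the generator, with a concave parametrization in the case of majorization. Which order survives depends on whether the copula or the survival copula is Archimedean. In particular, for a Clayton or a nontrivial Gumbel copula, no condition on a regular baseline can make all $2$-out-of-$n$ systems monotone in the reversed hazard rate order.

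The negative results concern statements made for all system sizes and over the whole parameter range. They do not exclude rate orders for a fixed $n$ or for restricted parameters. They also do not cover generators that are valid only in finitely many dimensions.

\end{document}
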